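# The Price of Positivity: Tight Sample Complexity for Every Identifiable Causal Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observational samples are needed to learn an interventional distribution $P_x(Y)$ in a causal Bayesian network with hidden variables. The hedge criterion tells us when infinitely many samples from a positive distribution suffice. Bhattacharyya, Gayen, Kandasamy, Maran and Vinodchandran gave finite-sample bounds for atomic interventions. They left open both general identifiable effects and the right dependence on positivity.

We determine that dependence for every graph and every query. Suppose each mechanism gives each value probability at least $\alpha$. We define an integer $\kappa$, the *relay number*, through a hitting-set problem on the graph, and prove:

1. **[Tight bound]** For every graph and query, over any sufficiently large fixed alphabet, $\Theta(\alpha^{-\kappa}\varepsilon^{-2})$ samples are necessary and sufficient for total variation error $\varepsilon$.
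2. **[Algorithm]** On $n$ variables with bounded in-degree, c-component size and alphabet, $m=\tilde O(n\alpha^{-\kappa}\varepsilon^{-2})$ samples and $O(mn)$ time suffice, however many variables are intervened on. The algorithm knows neither $\alpha$ nor $\kappa$.
3. **[The exponent]** $\kappa$ is finite exactly when the effect is identifiable. It is given by minimum cuts when there are no hidden variables, and is NP-hard to compute in general.

We also determine the minimax error for any combination of observational and experimental data, and prove a stability bound with the same exponent for graphs of unrestricted degree and c-component size.

## 1 Introduction

Consider a hospital whose doctors follow a protocol, departing from it at each decision with a small probability $\alpha$. Its records can tell us about a different protocol only through these departures. If the question concerns one decision and all confounders are recorded, one departure makes a record informative, and the cost in data is a factor $1/\alpha$. If some confounders are hidden, a record may be useless unless several departures occur in it together, possibly at decisions we never meant to change. The number of simultaneous departures required decides whether a study is feasible.

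Causal Bayes nets make this question precise. A known graph $G$ describes how the observable variables $V$, taking values in a finite alphabet $\Sigma$, depend on each other and on hidden variables. We see samples from the observational distribution $P$. For disjoint $X,Y\subseteq V$, we want the distribution $P_x|_Y$ of $Y$ after an intervention sets $X$ to $x$.

The work of Tian and Pearl [TP02], Shpitser and Pearl [SP06], and Huang and Valtorta [HV06] shows that a positive $P$ determines $P_x|_Y$ exactly when $G$ contains no *hedge* for the query. This theory treats all positive distributions alike. Bhattacharyya et al. [BGKMV20] began a quantitative theory for a single intervened variable. Their upper and lower bounds agree in the positivity parameter only when there are no hidden confounders. They also posed the finite-sample estimation of general identifiable effects as an open problem.

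We address two questions.

1. **(Sample complexity)** For a given graph and query, how does the number of samples grow as positivity weakens?
2. **(Learning)** Can one efficient algorithm attain this rate for every query, and output an evaluator and a generator?

An identification formula does not answer the first question. An effect may have many formulas, with different denominators, and an estimator may combine them. We show that the answer is nevertheless a simple combinatorial quantity.

## 2 Our Contributions

Let $G$ be an acyclic directed mixed graph (ADMG) on $n$ observable variables. A *c-component* is a connected component of the bidirected edges. Let $d$ be the maximum in-degree and $k$ the maximum size of a c-component.

**Assumption 2.1 ($\boldsymbol\alpha$-positivity).** For each $a\in V$, and each setting of the observable and hidden parents of $a$, every value of $a$ has probability at least $\alpha_a$.

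We allow $\alpha_a=0$. When all $\alpha_a$ equal $\alpha$, we say *$\alpha$-positive*.

Let $D$ be the set of vertices with a directed path to $Y$ that avoids $X$. It includes $Y$.

**Definition 2.2.** Let $C$ be a c-component of the induced subgraph $G[D]$.

- A *pre-hedge* for $C$ is a set $H\supseteq C$ that meets $X$ and in which every vertex has a directed path to $C$ inside $H$.
- The *core* of $H$ is the c-component of $G[H]$ containing $C$. The other vertices of $H$ are its *relays*.
- A *cover* for $C$ is a set $R\subseteq V$ containing a relay of every pre-hedge for $C$.

Put
$$\kappa=\max_C\ \min_{R\text{ a cover for }C}|R|,\qquad \Lambda(C)=\max_{R\text{ a cover for }C}\ \prod_{a\in R}\alpha_a,\qquad \Lambda=\min_C\Lambda(C).$$
If some $C$ has no cover, then $\kappa=\infty$ and $\Lambda=0$. For $\alpha$-positive models, $\Lambda=\alpha^\kappa$.

A pre-hedge without relays is a hedge. A pre-hedge whose relays merely pass on their inputs behaves like one. Our main theorem says, in effect, that a sample is informative only if every pre-hedge has a relay that deviates *in that same sample*.

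**Theorem 2.3 (Main).** *For every $G,X,Y$ there is an $s_0$ such that the following holds for each alphabet with $|\Sigma|\ge s_0$. Let all $\alpha_a\le 1/(4|\Sigma|)$, and let $\varepsilon\le\varepsilon_0$. Learning $P_x|_Y$ to total variation distance $\varepsilon$ with probability $9/10$, for all $\boldsymbol\alpha$-positive models on $G$, takes*
$$\Theta\!\left(\frac1{\Lambda\,\varepsilon^2}\right)$$
*observational samples. If $\Lambda=0$, no finite number suffices. The implied constants and $\varepsilon_0>0$ depend only on $G,X,Y,\Sigma$. The upper bound holds for every alphabet.*

Here are three examples, with single variables $X$ and $Y$.

| Graph | Sample complexity |
|---|---|
| Back-door: $X\to Y$, and $Z_i\to X$, $Z_i\to Y$ for $i\le r$ | $\alpha^{-1}\varepsilon^{-2}$ |
| Front-door: $X\leftrightarrow Y$, and $X\to M_i\to Y$ for $i\le r$ | $\alpha^{-r}\varepsilon^{-2}$ |
| Napkin: $X\to Y$, $X\leftrightarrow W\leftrightarrow Y$, and $W\to Z_i\to X$ for $i\le r$ | $\alpha^{-(r+1)}\varepsilon^{-2}$ |

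In the napkin, $D=\{Y\}$. The only relay of $\{X,Y\}$ is $X$, and the only relay of $\{W,Z_i,X,Y\}$ is $Z_i$. The smallest cover is $\{X,Z_1,\dots,Z_r\}$. So one treatment and one outcome can give $\kappa=n-2$.

**Proposition 2.4.**

1. *$\kappa<\infty$ if and only if there is no hedge, and then $\kappa\le kd$.*
2. *Without bidirected edges, $\kappa$ is the maximum over $a\in D$ of the largest number of directed paths from $X$ to $a$ that pairwise share only $a$.*
3. *Computing $\kappa$ is NP-hard, even when $|X|=|Y|=1$.*

### 2.1 Algorithms

**Theorem 2.5 (Evaluation and Generation).** *There is an algorithm that, given $G,X,Y,x,\delta$ and $m$ samples from $P$, runs in time $O(mnk(d+1))+n|\Sigma|^{O(k(d+1))}$ and outputs a Bayes net $\hat P$ on $D$. If the model is $\boldsymbol\alpha$-positive and*
$$m\ \ge\ |\Sigma|^{O(k(k+d))}\,\frac{n\log(n/\delta)}{\Lambda\,\varepsilon^2},$$
*then $d_{\rm TV}(P_x|_D,\hat P)\le\varepsilon$ with probability at least $1-\delta$. Evaluating $\hat P$ or drawing a sample from it takes time $O(n(|\Sigma|+k(d+1)))$.*

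This gives a generator for $P_x|_Y$, and an evaluator when $Y=D$, for instance when $Y=V\setminus X$. An efficient evaluator for arbitrary $Y$ would put SZK in BPP [BGKRV22].

The same algorithm closes the gap between $\alpha^{-k}$ and $\alpha^{-1}$ in [BGKMV20], under that paper's own assumptions. Write ${\rm Pa}^+(A)$ for $A$ together with its observable parents.

**Corollary 2.6.** *Let $X$ be one variable with no child in its c-component $S_1$, and let $Y=V\setminus X$. Suppose every assignment to ${\rm Pa}^+(S_1)$ has probability greater than $\alpha$ under $P$. Then Theorem 2.5 holds with $\alpha$ in place of $\Lambda$, without Assumption 2.1.*

The exponent $\kappa$ also governs graphs with large $k$ and $d$. Let $d_H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

**Theorem 2.7 (Stability).** *Suppose $\kappa<\infty$. For any $\alpha$-positive causal Bayes net on $G$, and any other causal Bayes net on $G$,*
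$$d_H^2(P_x|_Y,P'_x|_Y)\le 44^{\kappa+3}\,n\,\alpha^{-\kappa}\,d_H^2(P,P').$$

Thus, for any class of $\alpha$-positive models, a proper learner for $P$ in Hellinger distance is also a learner for $P_x|_Y$, with a loss that does not involve $k$, $d$ or $|\Sigma|$.

### 2.2 Lower Bounds

Our lower bound holds even when experiments are available, and it remains tight. In the *experiment on $Z\subseteq V$*, the variables of $Z$ are set independently and uniformly at random, and all of $V$ is recorded. Observation is the case $Z=\emptyset$.

Define $\Lambda_Z(C)=0$ if $Z$ meets $C$. Otherwise define it like $\Lambda(C)$, except that $R$ need only contain a relay of each pre-hedge *disjoint from $Z$*.

**Theorem 2.8.** *In the setting of Theorem 2.3, suppose we have $m_Z$ samples from the experiment on $Z$, for each $Z\subseteq V$. The least error achievable with probability $9/10$ for all $\boldsymbol\alpha$-positive models is*
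$$\Theta\big(\min\{1,N^{-1/2}\}\big),\qquad\text{where } N=\min_C\sum_Z m_Z\,\Lambda_Z(C).$$

For the napkin with $r=1$, data with $Z=\emptyset$, $\{W\}$ and $\{X\}$ give $N=\alpha^2m_\emptyset+\alpha\, m_{\{W\}}+m_{\{X\}}$. These coefficients are the exchange rates between the three kinds of sample.

The factor $n$ in Theorem 2.5 is also necessary.

**Theorem 2.9.** *In the setting of Theorem 2.3, take $r$ disjoint copies of $G$, with $X$ and $Y$ the unions of their copies. Then $\Omega(r/(\Lambda\varepsilon^2))$ observational samples are needed, with a constant independent of $r$.*

The main difficulty in the lower bound is that one pair of models must defeat all small sets of deviations at once. Pre-hedges overlap, and by the proof of Proposition 2.4(3) their relay sets can form an arbitrary set system. A packing of disjoint pre-hedges therefore does not suffice. We instead share the answer among all pre-hedges, so that any one intact pre-hedge hides it perfectly.

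Our results have three limitations. The lower bound uses an alphabet whose size depends on the graph, and we do not determine the exponent for binary variables. We do not optimize the dependence on $k,d,|\Sigma|$. Finally, Assumption 2.1 involves hidden parents, so like the graph it is a modelling assumption.

### 2.3 Previous Work

The closest work is [BGKMV20], which proves the bounds $\tilde O(n|\Sigma|^{2kd}\alpha^{-k}\varepsilon^{-2})$ and $\Omega(n|\Sigma|^d\alpha^{-1}\varepsilon^{-2})$ in the setting of Corollary 2.6. The sequel [BGKRV22] handles $|X|\le\ell$ and $Y=V\setminus X$ with a factor $\alpha^{-k\ell}$, and asks for a better dependence on $\alpha$. In both papers $\alpha$ bounds the joint probability of a c-component and its parents. Assumption 2.1 measures each mechanism separately, which exposes the role of the graph. For covariate adjustment, bounds with inverse overlap appear in [ZBHK24, CSBS24].

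Hwang et al. [HCKL24] and Chen and Darwiche [CD24] study which probabilities must be nonzero for identification, without rates. Schulman and Srivastava [SS16] and Gordon et al. [GKSS21] study the condition number of identification under entrywise relative perturbations. Bellot [Bel26] bounds sensitivity in total variation from below by inverse weights. To our knowledge, no earlier work determines the dependence on positivity for every graph.

The qualitative version of Theorem 2.8, for strictly positive models, is the general identifiability theorem of Lee et al. [LCB19] and Kivva et al. [KMEK22]. Akbari et al. [AEK22] relate the design of experiments to hitting sets of hedges. An experiment can break a hedge at any vertex outside $C$, whereas natural noise helps only at relays.

We use several existing ideas. The algorithm runs the c-component operations of [TP02] on confidence intervals. The lower bound builds on the parity models of [SP06], the simultaneous use of several hedges in [LCB19], and secret sharing for general access structures [ISN87]. Lemma 6.1 is a discrete form of classical estimates for Hellinger processes [JS03]; see also [FHQR24].

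## 3 Preliminaries

**Notation.** Fix a topological order of $V$. For $A\subseteq V$, the sets $A_{<a}$, $A_{\le a}$ and $A_{\ge a}$ refer to this order, and $A-a$ means $A\setminus\{a\}$. An assignment to $V$ is written $\mathbf v$, and its restriction to $A$ is $\mathbf v_A$.

**Causality.** Each bidirected edge carries an independent hidden variable, which is a parent of both endpoints. Let $p_a(\mathbf v,\mathbf u)$ be the probability of $v_a$ given the observable and hidden parents of $a$. The *Q-factor* of $A$ is
$$Q_A(\mathbf v)=\mathbf E_{\mathbf u}\prod_{a\in A}p_a(\mathbf v,\mathbf u).$$
It is the distribution of $A$ when all other variables are set by intervention. It depends only on $\mathbf v_{{\rm Pa}^+(A)}$. In particular $P=Q_V$.

**Lemma 3.1.**

- *(a) If $z\in A$ has no child in $A$, then $\sum_{v_z}Q_A=Q_{A-z}$.*
- *(b) If $A,B$ are disjoint and no bidirected edge joins them, then $Q_{A\cup B}=Q_AQ_B$.*
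- *(c) $Q_A\ge\alpha_zQ_{A-z}$ for each $z\in A$.*
- *(d) If ${\rm Pa}^+(H)\subseteq H\cup K$, then $P(\mathbf v_{H\cup K})\le Q_H(\mathbf v)$. If also $H\cap X=\emptyset$, then $P_x(\mathbf v_{H\cup K})\le Q_H(\mathbf v)$.*

*Proof.* For (a), only $p_z$ depends on $v_z$. For (b), the two products use disjoint hidden variables. Part (c) is Assumption 2.1. For (d), fix $\mathbf u$ and sum over the variables outside $H\cup K$. The factors of $H$ come out of the sum, and the remaining factors sum to at most $1$. ∎

In all upper bounds we may assume that the mechanisms are strictly positive. Indeed, mixing each with a little uniform noise preserves the hypotheses, and the conclusions pass to the limit.

For $a\in A$, let $q_{A,a}=Q_{A_{\le a}}/Q_{A_{<a}}$. By (a), this is a conditional distribution for $v_a$, and $Q_A=\prod_{a\in A}q_{A,a}$. By (b), $q_{A,a}=q_{A',a}$, where $A'$ is the c-component of $a$ in $G[A]$. Summing out the variables outside $D\cup X$ gives
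$$P_x|_D=Q_D=\prod_C\prod_{a\in C}q_{C,a},\tag{1}$$
where $x$ is substituted for $X$ and $C$ ranges over the c-components of $G[D]$.

## 4 Efficient Estimation

### 4.1 Following the error through the graph

A *state* is a triple $(H,F,K)$ of vertex sets such that $F\subseteq H$, $K\cap H=\emptyset$, ${\rm Pa}^+(H)\subseteq H\cup K$, and no bidirected edge joins $F$ to $H\setminus F$. Think of $K$ as intervened on, of $Q_F$ as the object being estimated, and of $H\setminus F$ as its environment.

Given an error function $\Delta\ge0$ of $\mathbf v_{{\rm Pa}^+(F)}$, define
$$\Phi(H,F,K)=\sum_{\mathbf v_{H\cup K}}Q_{H\setminus F}\,\Delta^2 .$$
The weight $Q_{H\setminus F}$ need not be identifiable. It appears only in the analysis.

Three moves take states to states.

- **Drop** a vertex $z\in H$ with no child in $H$: remove it from $H$, and from $F$ if it lies there.
- **Fix** a vertex $z\in H\setminus F$: move it from $H$ to $K$.
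- **Split**: replace $F$ by a c-component of $G[F]$ that is smaller than $F$.

**Lemma 4.1.** *Let $R$ be a cover for $C$, and let $S$ be the c-component of $G$ containing $C$. Some sequence of moves leads from $(V,S,\emptyset)$ to a state with $F=C$ and $H\cap X=\emptyset$. It fixes only vertices of $R$, and has at most $\min\{k-1,|R|+1\}$ splits.*

*Proof.* Repeat the following round.

1. Drop vertices outside $C$ for as long as possible.
2. If $G[F]$ has several c-components, split to the one containing $C$.
3. If $H\setminus F$ contains a vertex of $R$, fix it. Otherwise stop.

There are at most $|R|+1$ rounds, and each split shrinks $F$.

At the end, every vertex of $H\setminus C$ has a child in $H$, and hence a directed path to $C$ inside $H$. Also $F$ is the c-component of $G[H]$ containing $C$. If $H$ met $X$, it would be a pre-hedge with no relay in $R$. So $H\cap X=\emptyset$, and therefore $H\subseteq D$. Since $C$ is a c-component of $G[D]$, we get $F=C$. ∎

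**Lemma 4.2.** *With $\Delta$ unchanged, fixing $z$ multiplies $\Phi$ by at most $1/\alpha_z$, and dropping $z\notin F$ leaves $\Phi$ unchanged. Dropping $z\in F$ does not increase $\Phi$, provided that the new error function $\Delta'$ satisfies*
$$\Delta'^2\le\sum_{v_z}\Delta^2\quad\text{pointwise}.\tag{2}$$

*Proof.* A fix preserves $H\cup K$, so Lemma 3.1(c) applies term by term. When $z\notin F$ is dropped, $\Delta$ does not depend on $v_z$, and we use Lemma 3.1(a). When $z\in F$ is dropped, $Q_{H\setminus F}$ does not depend on $v_z$. ∎

So each vertex of the cover is paid for once. It remains to design an estimator for which splits cost nothing in terms of $\boldsymbol\alpha$.

### 4.2 The algorithm

A *table* for a function $f$ assigns an interval $[\underline f,\overline f]\subseteq[0,1]$ to each setting of some coordinates, which include those that $f$ depends on. It is *valid* if each interval contains the corresponding value of $f$. Its *width* is the function $\overline f^{\,1/2}-\underline f^{\,1/2}$. Tables are added and multiplied endpoint by endpoint, with endpoints capped at $1$.

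To *restrict* a table to fewer coordinates, intersect all the entries that agree on those coordinates. This automatically uses the most informative value of each irrelevant variable. We use three operations.

- **Sum**$(I,z)$ takes a table for $Q_A$ and a vertex $z\in A$ with no child in $A$. It adds the entries over $v_z$ and restricts the result to ${\rm Pa}^+(A-z)$.
- **Div**$(I,a)$ takes a table for $f$ and returns a table for $f/\sum_{v_a}f$. The endpoints are $\underline f/\sum_{v_a}\overline f$ and $\min\{1,\overline f/\sum_{v_a}\underline f\}$. A zero denominator gives the trivial endpoint.
- **Cond**$(I)$ takes a table for $Q_A$ and returns a table $J_a$ for each $q_{A,a}$. It applies Sum to the vertices of $A$ after $a$, last first, and then applies Div at $a$.

All these operations preserve validity. By the triangle inequality in $\ell_2$, the widths before and after Sum satisfy (2).

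**Algorithm 1.** Put $t^2=\frac1m\ln(2n|\Sigma|^{k(d+1)}/\delta)$. For each c-component $S$ of $G$, do steps 1–3.

1. For each $a\in S$, let $B_a={\rm Pa}^+(S_{\le a})$, and let $\hat p$ be the empirical distribution of $\mathbf v_{B_a}$. Form the table with endpoints $(\sqrt{\hat p}-t)_+^2$ and $\min\{1,(\sqrt{\hat p}+t)^2\}$. Apply Div at $a$, and call the result $J_a^0$.
2. Keep a table $I_A$, indexed by ${\rm Pa}^+(A)$, for each nonempty $A\subseteq S$. Initialize $I_S=\prod_{a\in S}J^0_a$, and set all other entries to $[0,1]$.
3. Visit the sets $A$ in decreasing order of size.
   - For each $z\in A$ with no child in $A$, intersect $I_{A-z}$ with Sum$(I_A,z)$, if $A\ne\{z\}$.
   - Compute $(J_a)=$ Cond$(I_A)$. For each c-component $A'\ne A$ of $G[A]$, intersect $I_{A'}$ with the restriction of $\prod_{a\in A'}J_a$ to ${\rm Pa}^+(A')$.

Finally, for each c-component $C$ of $G[D]$, compute Cond$(I_C)$. Let $\overline q_a$ be the upper endpoints of its table for $q_{C,a}$, and put $\hat q_a=\overline q_a/\sum_{v_a}\overline q_a$. Output $\hat P=\prod_{a\in D}\hat q_a$, with $x$ substituted for $X$. If any intersection is empty, output an arbitrary distribution.

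Each c-component has at most $2^k$ tables $I_A$, each with at most $|\Sigma|^{k(d+1)}$ entries. This gives the stated running times.

### 4.3 Analysis

For a table $J_a$ of a conditional distribution of $v_a$, let $w_a$ be its width, maximized over $v_a$. In all our uses, $w_a$ depends only on coordinates before $a$.

**Lemma 4.3.** *If a valid table for $f>0$ has width $\Delta$, then the output of Div satisfies*
$$\Big(\sum_{v_a}f\Big)w_a^2\le36\sum_{v_a}\Delta^2 .$$

*Proof.* Let $s^2=\sum_{v_a}f$ and $e^2=\sum_{v_a}\Delta^2$. If $e\ge s/2$, then $sw_a\le s\le2e$. Otherwise each entry has width at most
$$\frac{\sqrt f+e}{s-e}-\frac{\sqrt f-e}{s+e}=\frac{2e(\sqrt f+s)}{s^2-e^2}\le\frac{16e}{3s}.\qquad∎$$

For a state $(H,F,K)$, put
$$\Psi_a=\sum_{\mathbf v_{H\cup K}}Q_H\,w_a^2=\sum_{\mathbf v_{H_{<a}\cup K}}Q_{H_{<a}}\,w_a^2,$$
where the equality is Lemma 3.1(a). The next two lemmas pass between $\Phi$ and $\Psi_a$.

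**Lemma 4.4.** *Let $I$ be a valid table for $Q_F$, and define $\Phi(H,F,K)$ using its width. Then the tables of Cond$(I)$ satisfy $\Psi_a\le36\,\Phi(H,F,K)$ for all $a\in F$.*

*Proof.* Drop the vertices of $H$ after $a$, last first. Those in $F$ are exactly the ones that Cond sums out. Let $\Delta_a$ be the width of the resulting table for $Q_{F_{\le a}}$. By Lemma 4.2,
$$\sum_{\mathbf v_{H_{\le a}\cup K}}Q_{(H\setminus F)_{<a}}\,\Delta_a^2\le\Phi(H,F,K).$$
Lemma 4.3 gives $Q_{F_{<a}}w_a^2\le36\sum_{v_a}\Delta_a^2$. Multiply by $Q_{(H\setminus F)_{<a}}$, use Lemma 3.1(b), and sum. ∎

**Lemma 4.5.** *Let $(H,F,K)$ be a state with $|F|\le k$. For $a\in F$, let $J_a$ be a valid table for $q_{F,a}$, indexed by $a$ and earlier coordinates in $H\cup K$. If $\Delta$ is at most the width of $\prod_aJ_a$, then*
$$\Phi(H,F,K)\le k|\Sigma|^k\sum_{a\in F}\Psi_a .$$

*Proof.* Telescope the difference of the two products of square roots, using lower endpoints before $a$ and upper endpoints after $a$. This gives $\Delta\le\sum_{a\in F}\sqrt{Q_{F_{<a}}}\,w_a$. By Cauchy–Schwarz,
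$$\Phi\le k\sum_{a\in F}\ \sum_{\mathbf v_{H\cup K}}Q_{H\setminus F}\,Q_{F_{<a}}\,w_a^2 .$$
In the inner sum, sum out $H_{\ge a}$, last first. A vertex outside $F$ disappears by Lemma 3.1(a). A vertex in $F$ contributes a factor $|\Sigma|$. What remains is at most $|\Sigma|^k\Psi_a$. ∎

**Proof of Theorem 2.5.** For an empirical frequency, the Chernoff bound and the inequality ${\rm KL}\ge d_H^2$ give $\Pr[|\sqrt{\hat p}-\sqrt p|>t]\le2e^{-mt^2}$. So with probability at least $1-\delta$, all the empirical tables are valid. Assume this from now on.

We have $P(v_a\mid\mathbf v_{V_{<a}})=q_{S,a}$, and this depends only on $\mathbf v_{B_a}$. Hence it equals $P(v_a\mid\mathbf v_{B_a-a})$, and $J_a^0$ is valid for $q_{S,a}$. All later tables are therefore valid too.

Measure $\Phi(H,F,K)$ using the width of the final table $I_F$. This table is already final when step 3 visits $F$.

*The initial state.* The empirical tables have width at most $2t$. By Lemma 4.3, $J_a^0$ satisfies $\mathbf E_Pw_a^2\le144\,t^2|\Sigma|^{k(d+1)}$. Lemma 4.5 then gives
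$$\Phi(V,S,\emptyset)\le\Phi_0:=144\,k^2|\Sigma|^{k(d+2)}\,t^2 .$$

*The moves.* Fix $C$, choose a cover attaining $\Lambda(C)$, and follow Lemma 4.1. Drops do not increase $\Phi$, since step 3 enforces (2). The fixes together cost a factor at most $1/\Lambda(C)$. A split leaves $H$ and $K$ unchanged, and $q_{F,a}=q_{F',a}$ on the new set $F'$. So by Lemmas 4.4 and 4.5 it costs a factor at most $c=36k^2|\Sigma|^k$. The final state thus has $\Phi(H,C,K)\le c^{k-1}\Phi_0/\Lambda(C)$.

*The interventional distribution.* In the final state $H\cap X=\emptyset$. By Lemmas 3.1(d) and 4.4, the tables of Cond$(I_C)$ satisfy
$$\mathbf E_{P_x}w_a^2\le\Psi_a\le36\,c^{k-1}\Phi_0/\Lambda(C)\qquad(a\in C).\tag{3}$$

*The output.* Fix the coordinates before $a$. Write $q=q_{C,a}\le\overline q$ and $s=\sum\overline q\le|\Sigma|$. Expanding the square gives $\sum q^2/\overline q=2-s+\sum(\overline q-q)^2/\overline q$. Since $s(2-s)\le1$,
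$${\rm KL}(q,\hat q_a)\le s\sum\frac{q^2}{\overline q}-1\le s\sum\frac{(\overline q-q)^2}{\overline q}\le4|\Sigma|^2w_a^2 .$$
By (1), (3) and the chain rule,
$${\rm KL}(P_x|_D,\hat P)\le|\Sigma|^{O(k(k+d))}\,n\,t^2/\Lambda .$$
Pinsker's inequality completes the proof. ∎

**Proof of Corollary 2.6.** It suffices to reach, for each $C$, a state with $F=C$, $H\cap X=\emptyset$ and $\Phi\le c\,\Phi_0/\alpha$. The preceding proof then applies from (3) onward. Lemma 3.1(d) gives $Q_{S_1}\ge P(\mathbf v_{{\rm Pa}^+(S_1)})>\alpha$.

If $C$ lies outside $S_1$, it is a c-component of $G$. Then $Q_{V\setminus C}\ge\alpha\, Q_{V\setminus(C\cup S_1)}$, so $\Phi(V\setminus S_1,C,S_1)\le\Phi_0/\alpha$.

If $C\subseteq S_1$, let $K={\rm Pa}^+(S_1)\setminus S_1$. Since $P\le Q_{V\setminus S_1}$,
$$\Phi(S_1,S_1,K)=\sum_{\mathbf v_{S_1\cup K}}\Delta^2\le\alpha^{-1}\mathbf E_P\Delta^2\le\Phi_0/\alpha .$$
Now drop $X$, which has no child in $S_1$, and split to $C$ if necessary. ∎

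**Proof of the upper bound in Theorem 2.8.** The experiment on $Z$ is the observational distribution of a model in which the vertices of $Z$ are unconfounded uniform sources. Its Q-factors agree with the original ones on sets disjoint from $Z$.

Run steps 1–3 on each nonempty data set, with $\delta=2^{-n}/10$. For each $C$, intersect the tables $I_C$ from the experiments disjoint from $C$. Then perform the final step.

For the analysis of $C$, choose $Z$ with $m_Z\Lambda_Z(C)\ge2^{-n}N$. First fix all of $Z$, at a cost $|\Sigma|^{|Z|}$. Then proceed as in Lemma 4.1. Every set $H$ now avoids $Z$, so a set attaining $\Lambda_Z(C)$ can play the role of the cover. The bound (3) becomes $O(1/N)$, and the total variation error is $O(N^{-1/2})$. ∎

## 5 Lower Bound

Constants in this section depend only on $G,X,Y,\Sigma$. All the lower bounds follow from one construction.

**Lemma 5.1.** *Let $C$ be a c-component of $G[D]$ with $L-1$ pre-hedges. Let $|\Sigma|\ge2^L$ and all $\alpha_a\le1/(4|\Sigma|)$. There are $\boldsymbol\alpha$-positive models $\mathcal P^\theta$ on $G$, for $|\theta|\le\theta_0$, such that:*

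1. *A fixed $\pm1$-valued function of $Y$ has mean $\mu\theta$ under $P^\theta_x$, where $\mu=\Theta(1)$ does not depend on $\theta$.*
2. *For every $Z$, the KL divergence between the experiments on $Z$ in $\mathcal P^\theta$ and $\mathcal P^{-\theta}$ is $O(\theta^2\Lambda_Z(C))$.*

### 5.1 The construction

Bits take values in $\{\pm1\}$. Each variable $a$ generates $L$ bits: a bit $b_{a,H}$ for each pre-hedge $H$, and a *carrier* bit $t_a$. Any bit not specified below is uniform and independent of everything else.

Partition $\Sigma$ into $2^L$ nonempty classes of size at most $2|\Sigma|/2^L$, one for each bit pattern. The variable outputs a uniform symbol from the class of its pattern. We may label the classes so that each component of $x$ represents any pattern we wish.

Put $\rho=1/(2L)$. Each variable $a$ is privately and independently *flagged* with probability $4|\Sigma|\alpha_a$. All hidden bits and noise terms below are independent given the flags.

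**Pre-hedge bits.** Let $H$ be a pre-hedge with core $F_H$. For each $a\in H\setminus C$, choose a child in $H$ as its *successor*. Choose a set $E_H$ of bidirected edges that forms a spanning tree of $F_H$ after $C$ is contracted to a point. Each $e\in E_H$ carries a uniform hidden bit $u_{e,H}$. For $a\in H$, define
$$\chi_{a,H}=\prod_{a'\text{ with successor }a}b_{a',H}\ \prod_{e\in E_H,\ e\ni a}u_{e,H}.$$
This is a function of the parents of $a$.

For $a\in H\setminus C$, set $b_{a,H}=\chi_{a,H}\,\zeta_{a,H}$, where the noise bit $\zeta_{a,H}$ is chosen as follows.

- If $a$ is in the core, $\zeta_{a,H}$ has mean $\rho$.
- If $a$ is a relay, $\zeta_{a,H}=1$ when $a$ is not flagged, and is uniform when it is.

Define
$$\chi_H=\prod_{a\in C}\chi_{a,H},\qquad \rho_H=\rho^{|F_H\setminus C|},\qquad g=\prod_H\Big(1-\frac{\chi_H}{\rho_H}\Big).$$
The function $g$ is bounded by a constant.

**Signal bits.** Each $a\in C$ privately generates a signal bit $s_a$. Expand
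$$g=\sum_T\gamma_T\prod_{a\in C}\prod_{H\in T}\chi_{a,H},$$
where $T$ ranges over sets of pre-hedges. For each $T$, place fresh uniform hidden bits on a bidirected spanning tree of $C$, and let $\xi_{a,T}$ be the product of those at $a$. The product of $\xi_{a,T}$ over a subset of $C$ equals $1$ if the subset is empty or all of $C$. Otherwise it has mean zero.

Choose numbers $\beta_{a,T}$ of absolute value $|\theta\gamma_T|^{1/|C|}$ with $\prod_{a\in C}\beta_{a,T}=\theta\gamma_T$. Given the parents of $a$, let $s_a$ have mean
$$\sum_T\beta_{a,T}\,\xi_{a,T}\prod_{H\in T}\chi_{a,H}.$$
For a small enough constant $\theta_0$, this lies in $[-1,1]$, and also $|\theta g|\le1/2$.

The pre-hedge bits do not depend on the signals. Condition on the flags and on all $b_{a,H}$ and $u_{e,H}$. Multiply the probabilities of the signals and average over the $\xi$'s. The only surviving terms are the constant term and those in which all of $C$ picks the same $T$. So the signals have conditional law
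$$2^{-|C|}\Big(1+\theta\,g\prod_{a\in C}s_a\Big).\tag{4}$$
If a vertex of $C$ is intervened on, only the constant term survives, and the remaining signals are uniform.

**Carrier bits.** For each $a\in D\setminus Y$, choose a child in $D$. For $a\in D$, let $t_a$ be the product of three terms: $s_a$ (taken to be $1$ outside $C$), the carriers of the vertices that chose $a$, and a noise bit $\zeta'_a$ of mean $\rho$. As long as no vertex of $D$ is intervened on,
$$\prod_{a\in Y}t_a=\prod_{a\in C}s_a\prod_{a\in D}\zeta'_a.\tag{5}$$

**Positivity.** Given its parents and that it is flagged, a variable takes each pattern with probability at least $2^{-L}(1-\rho)^L\ge2^{-L-1}$. So it takes each symbol with probability at least $1/(4|\Sigma|)$. Multiplying by the probability of the flag shows that the model is $\boldsymbol\alpha$-positive.

### 5.2 Proof of Lemma 5.1

**Claim 5.2.** *Suppose no vertex of $H$ is intervened on and no relay of $H$ is flagged. Then the conditional mean of $\chi_H$, given the flags and all the bits $b_{\cdot,H}$, is $\rho_H$.*

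*Proof.* In $\prod_{a\in H}\chi_{a,H}$, each hidden bit occurs twice, and each $b_{a,H}$ with $a\in H\setminus C$ occurs once. Hence
$$\chi_H=\prod_{a\in H\setminus C}b_{a,H}\,\chi_{a,H}=\prod_{a\in H\setminus C}\zeta_{a,H}=\prod_{a\in F_H\setminus C}\zeta_{a,H}.$$
Since $E_H$ is a tree rooted at $C$, the products $\prod_{e\ni a}u_{e,H}$ for $a\in F_H\setminus C$ are independent and uniform. So, whatever the noise bits are, each core bit is uniform given the earlier bits. Each relay bit is determined by the earlier bits. The bits $b_{\cdot,H}$ are therefore independent of the core noise, and the conditional mean is $\rho^{|F_H\setminus C|}$. ∎

**Claim 5.3.** *The patterns represented by $x$ can be chosen so that $\mathbf E[g]\ge1$ under the intervention $x$.*

*Proof.* Under the intervention, $\chi_H$ is a product of hidden bits and noise bits, times a sign determined by the bits $b_{a,H}$ with $a\in X\cap H$. The bit of the last vertex of $X\cap H$ reaches $C$ along successors that are not intervened on, so it occurs exactly once. Choose this bit to make the sign $-1$.

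Given the flags, the hidden bits and noise bits are independent with nonnegative means. Hence $\mathbf E[\chi_H\mid\text{flags}]\le0$. Different pre-hedges are independent given the flags, so
$$\mathbf E[g\mid\text{flags}]=\prod_H\Big(1-\frac{\mathbf E[\chi_H\mid\text{flags}]}{\rho_H}\Big)\ge1.\qquad∎$$

By (4) and (5), the mean of $\prod_{a\in Y}t_a$ under $P_x^\theta$ is $\theta\rho^{|D|}\mathbf E[g]$. With Claim 5.3, this proves part 1.

For part 2, if $Z$ meets $C$, the signals are uniform and the experiment does not depend on $\theta$. Otherwise, reveal the values of $Z$, the flags, all the bits $b_{a,H}$, and the signals. The sample is generated from these by a rule that does not involve $\theta$, so revealing them can only increase the divergence.

Let $\mathcal F$ denote all the revealed information except the signals. Its law does not depend on $\theta$. Given $\mathcal F$, the signals have law (4) with $g$ replaced by $\bar g=\mathbf E[g\mid\mathcal F]$. The divergence is therefore at most $4\theta^2\,\mathbf E[\bar g^2]$.

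Given the flags and the values of $Z$, different pre-hedges are independent. So
$$\bar g=\prod_H\Big(1-\frac{\mathbf E[\chi_H\mid\mathcal F]}{\rho_H}\Big).$$
By Claim 5.2, this vanishes unless every pre-hedge disjoint from $Z$ has a flagged relay. Take a union bound over the sets $R$ containing a relay of each such pre-hedge. The probability that $\bar g\neq0$ is at most
$$\sum_R\ \prod_{a\in R}4|\Sigma|\alpha_a\le2^n(4|\Sigma|)^n\,\Lambda_Z(C).$$
Since $\bar g$ is bounded by a constant, part 2 follows. ∎

### 5.3 Consequences

Let $s_0$ be the largest value of $2^L$ over all $C$.

**Proof of Theorems 2.8 and 2.3.** Choose $C$ attaining $N$, and put $\theta=\min\{\theta_0,c_0N^{-1/2}\}$ for a small constant $c_0$. By Lemma 5.1(2), the full data sets under $\mathcal P^\theta$ and $\mathcal P^{-\theta}$ have divergence $O(\theta^2N)\le1/2$. Their total variation distance is then at most $1/2$.

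By Lemma 5.1(1), the two target distributions are at distance at least $\mu\theta$. So under one of the two models, any estimator errs by at least $\mu\theta/2$ with probability at least $1/4$. Together with Section 4, this proves Theorem 2.8. Theorem 2.3 is the case of observational data alone, where $N=m\Lambda$. ∎

**Proof of Theorem 2.9.** For bounded $r$, vary one copy and use Theorem 2.3. For large $r$, take $2^{\Omega(r)}$ sign vectors $\sigma$ at pairwise Hamming distance at least $r/4$. Use the model $\mathcal P^{\sigma_i\theta}$ in copy $i$, for a component $C$ attaining $\Lambda$.

The functions from Lemma 5.1(1) are independent bits with means $\sigma_i\mu\theta$. Hence any two target distributions are at distance $\Omega(\min\{1,\theta\sqrt r\})$. This exceeds $2\varepsilon$ for a suitable $\theta=\Theta(\varepsilon/\sqrt r)$. The pairwise divergence per sample is $O(r\theta^2\Lambda)=O(\varepsilon^2\Lambda)$. Fano's inequality gives $m=\Omega(r/(\Lambda\varepsilon^2))$. ∎

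## 6 Stability Without Bounds on the Graph

We reuse the moves of Section 4.1. The new ingredient is that, when comparing two models, a split costs only an absolute constant.

**Lemma 6.1.** *Let $P,P'$ be positive distributions on a finite product space, with successive conditional distributions $p_i,p_i'$. Put $h_i=1-\sum\sqrt{p_ip_i'}$, which is a function of the earlier coordinates, and put $\eta=1-\prod_i(1-h_i)$. Then*
$$\tfrac12\,\mathbf E_P\,\eta\ \le\ d_H^2(P,P')\ \le\ 22\,\mathbf E_P\,\eta .$$

*Proof.* The function $\tilde P=\sqrt{PP'}/(1-\eta)$ is a product of normalized conditionals, so it is a distribution. It satisfies $\mathbf E_{\tilde P}\,\eta=1-\sum\sqrt{PP'}=d_H^2/2$. Since $P\le2\tilde P+(\sqrt P-\sqrt{P'})^2$, we get $\mathbf E_P\,\eta\le2d_H^2$.

For the other direction, let $T_i=\prod_{j\le i}\sqrt{p_j'/p_j}$ and $W_i=\prod_{j\le i}(1-h_j)$. Write $T,W,h$ for $T_{i-1},W_{i-1},h_i$. Under $P$, conditionally on the past, $T_i$ has mean $(1-h)T$ and second moment $T^2$. Using $2T\le(1-T)^2+3$, we obtain
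$$\mathbf E[W_i^2(1-T_i)]-W^2(1-T)\le3W^2hT,$$
$$\mathbf E[W_i^2(1-T_i)^2]-W^2(1-T)^2\le W^2h\,\big(3-(1-T)^2\big).$$
Now $3T+\frac32\big(3-(1-T)^2\big)\le9$ for all $T$. So the process
$$\phi_i=W_i^2\Big[(1-T_i)+\tfrac32(1-T_i)^2\Big]$$
starts at $0$ and has conditional expected increments at most $9W_{i-1}h_i$. These bounds sum to $9\eta$. At the last index,
$$d_H^2/2=\mathbf E[1-T_i]\le\mathbf E[\phi_i]+\mathbf E[1-W_i^2]\le11\,\mathbf E_P\,\eta.\qquad∎$$

**Proof of Theorem 2.7.** Use the error function $\Delta=|\sqrt{Q_F}-\sqrt{Q_F'}|$, where primes refer to the second model. It satisfies (2), so Lemma 4.2 applies.

For fixed $\mathbf v_K$, both $Q_H$ and $Q_{H\setminus F}Q'_F$ are distributions on $\mathbf v_H$. Their successive conditionals differ only at vertices $a\in F$, where they are $q_{F,a}$ and $q'_{F,a}$. Let $\eta_F$ be the corresponding quantity in Lemma 6.1. Since $\Phi$ is the sum over $\mathbf v_K$ of the squared Hellinger distances,
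$$\tfrac12\sum_{\mathbf v_{H\cup K}}Q_H\,\eta_F\ \le\ \Phi(H,F,K)\ \le\ 22\sum_{\mathbf v_{H\cup K}}Q_H\,\eta_F .$$
A split to $F'$ removes some of the terms $h_a$ and keeps the others, so $\eta_{F'}\le\eta_F$. It therefore costs a factor at most $44$. In the same way, $\Phi(V,S,\emptyset)\le44\,d_H^2(P,P')$.

Follow Lemma 4.1 with a smallest cover for $C$. The final state satisfies $\Phi\le44^{\kappa+2}\alpha^{-\kappa}d_H^2(P,P')$, and Lemma 3.1(d) gives $\mathbf E_{P_x}\eta_C\le2\Phi$.

Finally, apply Lemma 6.1 to the factorization (1), for which $\eta\le\sum_C\eta_C$. This gives
$$d_H^2(P_x|_D,P_x'|_D)\le22\sum_C\mathbf E_{P_x}\eta_C\le44^{\kappa+3}\,n\,\alpha^{-\kappa}\,d_H^2(P,P').$$
Marginalizing to $Y$ does not increase the distance. ∎

Lemma 5.1 shows that, over large enough alphabets, the power of $\alpha$ here cannot be improved for any graph.

## 7 Properties of the Relay Number

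**Proof of Proposition 2.4.**

(1) A cover exists exactly when every pre-hedge has a relay, that is, when there is no hedge. In that case, follow a directed path inside a pre-hedge from a relay to $C$. The last relay on it is a parent of a core vertex. The core lies in the c-component $S$ of $G$ containing $C$. So the parents of $S$ form a cover, and there are at most $kd$ of them.

(2) Here $C=\{a\}$, and every other vertex of a pre-hedge is a relay. The minimal pre-hedges are directed paths from $X$ to $a$. A cover is thus a set that meets every such path at a vertex other than $a$. Apply Menger's theorem.

(3) We reduce from Hitting Set. Given nonempty sets $A_1,\dots,A_\ell$, create vertices $X,Y$, a vertex $Z_e$ for each element $e$, and a vertex $W_{i,e}$ for each $e\in A_i$. Add the edges $W_{i,e}\to Z_e\to X\to Y$. For each $i$, join $X$ to $Y$ by a bidirected path through the vertices $W_{i,e}$, $e\in A_i$. Then $D=\{Y\}$.

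The only relay of $\{X,Y\}$ is $X$. The relays of $\{X,Y\}\cup\{W_{i,e},Z_e:e\in A_i\}$ are the $Z_e$ with $e\in A_i$. So every cover contains $X$ and a hitting set.

Conversely, every pre-hedge contains $X$. If $X$ is not a relay, the pre-hedge contains one of the bidirected paths, say the $i$-th. It then contains every $Z_e$ with $e\in A_i$, and these are relays. So $X$ together with any hitting set is a cover. Hence $\kappa$ is one more than the size of a smallest hitting set. ∎
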